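# Pareto stationarity for every choice of upper convexificators in multiobjective problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual Pareto stationarity notions for nonsmooth multiobjective problems with equilibrium constraints depend on a choice of upper convexificators. We determine the feasible points that are S-stationary, W-stationary, or A-stationary on a prescribed branch, for every such choice. We assume only that the lower Dini derivatives of the data are finite and Lipschitz in the direction, as they are for locally Lipschitz data. The criterion is the absence of a finite sequence of directions along which iterated Dini derivatives show lexicographic Pareto descent. In $\mathbb R^n$ it suffices to test $n$ directions, and this number is sharp. For quasidifferentiable data, the property can be tested on any one family of quasidifferentials. For locally Lipschitz data, it is preserved by lexicographically smooth substitutions. An example with convex data shows that the generalized Guignard and Zangwill qualifications do not imply it at a Pareto solution.

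**Keywords:** Equilibrium constraints, Pareto stationarity, Upper convexificator, Lexicographic derivative, Quasidifferential

**2020 MSC:** 90C29, 90C33, 49J52

## 1 Introduction

We consider the multiobjective problem with equilibrium constraints (MOMPEC)

$$\min\ c(z)=(c_1(z),\dots,c_r(z))\quad\text{s.t.}\quad z\in\Omega, \tag{1.1}$$

where

$$\Omega=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}$$

and $a,b,A,B$ have finitely many real components.

Ansari Ardali, Zeinali and Shirdel [1] defined generalized Pareto S-, A- and W-stationarity (GPS, GPA, GPW) for (1.1). These are multiplier rules with positive objective multipliers, expressed through the upper convexificators of Jeyakumar and Luc [10]. A function has many upper convexificators and need not have a smallest one. Every feasible point is stationary if the sets are taken large enough. The hypotheses of the necessary conditions in [1] do not involve the chosen sets, so those conditions assert stationarity for all of them. This raises the following question.

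*Which feasible points are stationary for every choice of upper convexificators?*

Conditions giving positive objective multipliers were obtained by Maeda [14] for smooth problems, and in [7, 8, 12] for nonsmooth ones. Smooth MOMPECs are treated in [17]. For smooth problems with one objective, having multipliers on all branches is equivalent to linearized B-stationarity; see Harder [9]. The closest work on the role of the choice concerns quasidifferentials. Luderer, Rösiger and Würker [13] studied the independence of necessary conditions from the quasidifferentials used, and Dolgopolik [5] derived multiplier rules under qualifications on individual elements of a quasidifferential. We know of no necessary and sufficient condition for the question above for general Lipschitz data.

Theorem 3.5 gives one for GPS-stationarity, GPW-stationarity and GPA-stationarity on any prescribed branch, provided that the lower Dini derivatives are finite and Lipschitz in the direction. One starts from the *lower* Dini derivative of each function and takes successive *upper* Dini derivatives of it along a sequence of directions. Stationarity holds for every choice exactly when no such sequence gives a feasible Pareto improvement in the lexicographic order. No convexity, directional differentiability or constraint qualification is required.

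We use several known ideas. Iterated directional derivatives are due to Nesterov [16], and their matrix form to Khan and Barton [11]. For fixed convex sets we use lexicographic separation [15], which is related to facial reduction [2]. A Lipschitz positively homogeneous function is known to be the pointwise minimum of its sublinear majorants [3, 4]. The new step is Proposition 3.4: a single sublinear majorant can reproduce a whole sequence of iterated upper derivatives.

Section 2 collects the tools. Section 3 contains the characterization, its sharpness and its consequences. It also shows that Theorems 3.8 and 3.10 of [1] need an additional hypothesis.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\sigma_K$ for the support function of a set $K$. Sublinear functions are understood to be real valued, so they are the support functions of nonempty compact convex sets.

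For $x,y\in\mathbb R^l$, write $x\prec y$ if $x\ne y$ and the first nonzero entry of $y-x$ is positive. Write $x\preceq y$ if $x\prec y$ or $x=y$. This total order is compatible with addition and with multiplication by positive scalars. Every nonempty compact set has a largest element for it, denoted by lexmax.

The lower Dini derivative of $f$ at $\bar z$ is

$$f^-(\bar z;d)=\liminf_{t\downarrow0}\frac{f(\bar z+td)-f(\bar z)}{t}.$$

A closed set $\partial^*f(\bar z)$ is an *upper convexificator* of $f$ at $\bar z$ if its support function majorizes $f^-(\bar z;\cdot)$. Such a set is nonempty and may be unbounded.

Let $\mathcal H$ be the class of Lipschitz positively homogeneous functions $\mathbb R^n\to\mathbb R$. For $p\in\mathcal H$ and $v\in\mathbb R^n$, put

$$D_vp(h)=\limsup_{t\downarrow0}\frac{p(v+th)-p(v)}{t}.$$

Then $D_vp\in\mathcal H$, every Lipschitz constant of $p$ is one of $D_vp$, and $D_0p=p$. For a matrix $V$ with columns $v_1,\dots,v_l\in\mathbb R^n$, define

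$$p[V]=\big(p_0(v_1),p_1(v_2),\dots,p_{l-1}(v_l)\big),\qquad p_0=p,\quad p_i=D_{v_i}p_{i-1}.$$

**Lemma 2.1.**

(i) If $p,q\in\mathcal H$ and $p\le q$, then $p[V]\preceq q[V]$.

(ii) If $K$ is nonempty, compact and convex, then $\sigma_K[V]=\operatorname{lexmax}\{V^\top\xi\mid\xi\in K\}$.

**Proof.** Use induction on the number of columns. In (i), either $p(v_1)<q(v_1)$, or the two values agree and then $D_{v_1}p\le D_{v_1}q$. In (ii), $D_{v_1}\sigma_K$ is the support function of the set of maximizers of $\langle\cdot,v_1\rangle$ on $K$. □

**Lemma 2.2.** Suppose $f^-(\bar z;\cdot)\in\mathcal H$. The closed convex hull of any upper convexificator $C$ of $f$ at $\bar z$ contains a compact convex upper convexificator.

**Proof.** Let $L$ be a Lipschitz constant of $p=f^-(\bar z;\cdot)$, and set

$$P(d)=\inf_e\{\sigma_C(e)+L|d-e|\}.$$

Then $p\le P\le\min\{\sigma_C,L|\cdot|\}$, and $P$ is sublinear. Hence $P=\sigma_K$ for a compact convex set $K\subseteq\operatorname{cl}\operatorname{co}C$. □

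The next lemma is a form of lexicographic separation [15]. We include the proof for completeness.

**Lemma 2.3.** Let $K_1,\dots,K_s\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $\emptyset\ne S\subseteq\{1,\dots,s\}$. Exactly one of the following holds.

(a) There is $\lambda\in\mathbb R^s_+$ with $\sum_{j\in S}\lambda_j>0$ and $0\in\sum_j\lambda_jK_j$.

(b) There is a matrix $V$ with $\sigma_{K_j}[V]\preceq0$ for all $j$ and $\sigma_{K_j}[V]\prec0$ for all $j\in S$.

In case (b), $V$ can be chosen with orthonormal columns.

**Proof.** If both hold, applying $V^\top$ to the inclusion in (a) gives $0\prec0$, by Lemma 2.1(ii).

Suppose (a) fails. Then the nonempty convex set

$$G_0=\Big\{\sum_j\lambda_j\xi_j\ \Big|\ \lambda\ge0,\ \sum_{j\in S}\lambda_j>0,\ \xi_j\in K_j\Big\}$$

does not contain $0$. As long as $G_{i-1}\neq\emptyset$, separation inside $\{v_1,\dots,v_{i-1}\}^\perp$ gives a unit vector $v_i$ in that subspace with $\langle v_i,\cdot\rangle\le0$ on $G_{i-1}$. Put $G_i=G_{i-1}\cap v_i^\perp$. There is a first $l\le n$ with $G_l=\emptyset$. For $V=(v_1,\dots,v_l)$ we have $V^\top g\prec0$ for all $g\in G_0$. This covers the sets $K_j$ with $j\in S$, since they lie in $G_0$.

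Now fix $g\in G_{l-1}$ and let $\xi\in K_j$, with $j$ arbitrary. For every $\varepsilon>0$ we have $\xi+\varepsilon g\in G_0$, so $V^\top\xi+\varepsilon V^\top g\prec0$. Only the last entry of $V^\top g$ is nonzero. Therefore $V^\top\xi\preceq0$, and Lemma 2.1(ii) gives (b). □

## 3 Descent matrices and Pareto stationarity conditions

Fix $\bar z\in\Omega$. Let $\mathcal I_c=\{1,\dots,r\}$, $\mathcal I_a=\{i\mid a_i(\bar z)=0\}$, and

$$\alpha=\{i\mid A_i(\bar z)=0<B_i(\bar z)\},\quad \beta=\{i\mid A_i(\bar z)=0=B_i(\bar z)\},\quad \gamma=\{i\mid A_i(\bar z)>0=B_i(\bar z)\}.$$

For $J,J'\subseteq\beta$, let $\mathcal F(J,J')$ be the list of functions

$$c_i\ (i\in\mathcal I_c),\quad a_i\ (i\in\mathcal I_a),\quad \pm b_i\ (\text{all } i),\quad \pm A_i\ (i\in\alpha),\quad \pm B_i\ (i\in\gamma),$$

$$-A_i,\ -B_i\ (i\in\beta),\quad A_i\ (i\in J),\quad B_i\ (i\in J').$$

We write any such list as $\mathcal F=(f_1,\dots,f_s)$, with $f_k=c_k$ for $k\le r$. Throughout this section, each list under consideration is assumed to satisfy

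$$f_j^-(\bar z;\cdot)\in\mathcal H\qquad(j=1,\dots,s). \tag{H}$$

This holds for locally Lipschitz functions, and also for functions whose lower Dini derivative is sublinear. We abbreviate $f[V]=(f^-(\bar z;\cdot))[V]$.

A *choice* assigns an upper convexificator $\partial^*f_j(\bar z)$ to each member of $\mathcal F$. A *multiplier* for that choice is a vector $\lambda\in\mathbb R^s_+$ with

$$0\in\operatorname{cl}\sum_{j=1}^s\lambda_j\operatorname{co}\partial^*f_j(\bar z). \tag{3.1}$$

We call it a *Pareto multiplier* if $\lambda_1,\dots,\lambda_r>0$.

In this notation, [1, Definition 3.4] says that $\bar z$ is GPS-stationary if $\mathcal F(\emptyset,\emptyset)$ has a Pareto multiplier, and GPW-stationary if $\mathcal F(\beta,\beta)$ has one. It is GPA-stationary if some *branch* $\mathcal F(J,\beta\setminus J)$ has one.

**Definition 3.1.** The point $\bar z$ is *universally stationary* for $\mathcal F$ if every choice has a Pareto multiplier.

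**Definition 3.2.** A matrix $V$ with $n$ rows is a *descent matrix* for $\mathcal F$ if

$$f_j[V]\preceq0\ \text{ for all } j,\qquad c_k[V]\prec0\ \text{ for some }k\in\mathcal I_c.$$

**Remark 3.3.** Following [1], put $Q^k=\{z\in\Omega\mid c_i(z)\le c_i(\bar z),\ i\ne k\}$ and $Q=\bigcap_kQ^k$. The linearizing cone $\mathcal L(Q,\bar z)$ of [1] consists of the vectors $d$ with $f^-(\bar z;d)\le0$ for all $f$ in $\mathcal F(\emptyset,\emptyset)$. So a descent matrix with one column is a vector of this cone along which some objective has a negative lower derivative. Taking the union over the branches gives the cone $\mathcal L_{MOMPEC}(Q,\bar z)$ of [1] in the same way.

The following proposition allows us to eliminate the quantifier over all convexificators.

**Proposition 3.4.** For every $p\in\mathcal H$ and every matrix $V$ with $n$ rows, there is a sublinear function $P\ge p$ with $P[V]=p[V]$.

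**Proof.** Let $L$ be a Lipschitz constant of $p$. We use induction on the number of columns. If there are none, take $P=L|\cdot|$. Otherwise write $V=(v,V')$. By the induction hypothesis, there is a sublinear $R$ with

$$R\ge D_vp,\qquad R[V']=(D_vp)[V']. \tag{3.2}$$

*Step 1: a uniform upper expansion.* For $\tau>0$, put

$$\eta(\tau)=\sup_{0<|h|\le \tau}\frac{\max\{0,\ p(v+h)-p(v)-D_vp(h)\}}{|h|}.$$

This function is nondecreasing and takes values in $[0,2L]$. We claim that $\eta(\tau)\to0$ as $\tau\downarrow0$. Otherwise there are $\varepsilon>0$, $t_\nu\downarrow0$ and unit vectors $u_\nu\to u$ with

$$\frac{p(v+t_\nu u_\nu)-p(v)}{t_\nu}\ge D_vp(u_\nu)+\varepsilon.$$

Replacing $u_\nu$ by $u$ changes each side by at most $L|u_\nu-u|$. Taking upper limits then gives $D_vp(u)\ge D_vp(u)+\varepsilon$, a contradiction.

*Step 2: a convex majorant.* Set $\omega(\tau)=\int_0^{2\tau}\eta(t)\,dt$. Then $\omega$ is convex and nondecreasing on $[0,\infty)$, and

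$$\tau\eta(\tau)\le\omega(\tau)\le2\tau\eta(2\tau)=o(\tau)\qquad(\tau\downarrow0),$$

where both inequalities hold for all $\tau>0$. Hence

$$\psi(x)=p(v)+R(x-v)+\omega(|x-v|)$$

is a finite convex function. By (3.2) and the definition of $\eta$, we have $\psi\ge p$ on $\mathbb R^n$. Moreover, $\psi(v)=p(v)$ and $\psi'(v;\cdot)=R$.

*Step 3: homogenization.* Define

$$P(d)=\inf_{t>0}t\,\psi(d/t).$$

Since $p$ is positively homogeneous, $p\le P\le\psi$. In particular, $P$ is finite. The function $t\psi(d/t)$ is jointly convex and positively homogeneous in $(d,t)$ for $t>0$, so $P$ is sublinear.

The functions $p\le P\le\psi$ agree at $v$. It follows that $D_vp\le D_vP\le R$. Lemma 2.1(i) and (3.2) now give $(D_vP)[V']=(D_vp)[V']$. Together with $P(v)=p(v)$, this is the assertion. □

We can now state the main result.

**Theorem 3.5.** Let $\mathcal F=\mathcal F(J,J')$ satisfy (H). The following are equivalent.

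(i) The point $\bar z$ is universally stationary for $\mathcal F$.

(ii) There is no descent matrix for $\mathcal F$.

(iii) There is no descent matrix for $\mathcal F$ with orthonormal columns (and hence with at most $n$ columns).

Moreover, let $\emptyset\ne S\subseteq\mathcal I_c$. Every choice has a multiplier with $\sum_{k\in S}\lambda_k>0$ if and only if no descent matrix satisfies $c_k[V]\prec0$ for all $k\in S$. Here too it suffices to test matrices with orthonormal columns.

**Proof.** We first prove the statement about $S$.

Suppose $V$ is a descent matrix with $c_k[V]\prec0$ for all $k\in S$. Proposition 3.4 gives compact convex sets $K_j$ with

$$\sigma_{K_j}\ge f_j^-(\bar z;\cdot),\qquad\sigma_{K_j}[V]=f_j[V]. \tag{3.3}$$

They form a choice, and for them the closure and the convex hulls in (3.1) are redundant. By Lemma 2.3, this choice has no multiplier with $\sum_{k\in S}\lambda_k>0$.

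Conversely, suppose that some choice has no such multiplier. By Lemma 2.2, there are compact convex upper convexificators $K_j\subseteq\operatorname{cl}\operatorname{co}\partial^*f_j(\bar z)$. Every multiplier for the sets $K_j$ is a multiplier for the original choice. So alternative (a) of Lemma 2.3 fails, and (b) holds for a matrix $V$ with orthonormal columns. By Lemma 2.1(i),

$$f_j[V]\preceq\sigma_{K_j}[V]\preceq0\qquad\text{for all } j,$$

and the last inequality is strict for $j\in S$. This proves the statement about $S$.

Taking $S=\{k\}$ for each $k$ shows that (i) implies (ii). Clearly (ii) implies (iii). Assume (iii), fix a choice, and pass to compact convex sets $K_j$ as above. For each $k\le r$, these sets have a multiplier with positive $k$th entry. Since the sets are convex, the sum of these $r$ multipliers is a Pareto multiplier. Thus (i) holds. □

The next example shows that the bound $n$ is sharp, and that one column is not enough even under the Zangwill qualification. For $N=2$ it rests on the familiar fact that a disc with the origin on its boundary generates a nonclosed cone.

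**Example 3.6.** Let $N\ge2$ and $z=(x,y)\in\mathbb R^N\times\mathbb R^2$. Put

$$g_k(x)=\sqrt{x_k^2+x_{k+1}^2}-x_k,\qquad a(z)=\max_{1\le k<N}g_k(x).$$

Consider, at $\bar z=0$, the problem

$$\min\ (x_N,\ y_1+y_2)\quad\text{s.t.}\quad a(z)\le0,\quad y_1\ge0,\quad y_2\ge0,\quad y_1y_2=0.$$

The inequality $a(z)\le0$ means $x\in\mathbb R_+e_1$. Hence $0$ is Pareto optimal and

$$\mathcal L(Q,0)=Q=\mathbb R_+e_1\times\{0\}.$$

Every linearized direction is thus a feasible direction of $Q$. So the Zangwill qualification of [1] holds, and with it both generalized Guignard qualifications. The function $a$ is sublinear and the other data are linear.

We compute the descent matrices. By Lemma 2.1(ii), $a[V]\preceq0$ if and only if $g_k[V]\preceq0$ for every $k$. A column $v$ whose entries $k$ and $k+1$ vanish satisfies $g_k(v)=0$ and $D_vg_k=g_k$. At the first column where these entries do not both vanish, $g_k$ is positive unless entry $k$ is positive and entry $k+1$ is zero. In the latter case $g_k$ and its gradient vanish at that column, so $g_k[V]=0$.

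It follows that $(e_1,\dots,e_{N-1},-e_N)$ is a descent matrix for every list $\mathcal F(J,J')$.

Conversely, the two $y$-rows of any descent matrix are $\succeq0$. So $c_2[V]\succeq0$, and row $N$ must be nonzero. Let $\nu_k$ be the position of the first nonzero entry in row $k$. The computation above shows that all $\nu_k$ with $k\le N$ exist and that $\nu_1<\dots<\nu_N$. The shortest descent matrix therefore has exactly $N$ columns. If we delete $y$ and the second objective, the same argument applies with $n=N$, so the bound in Theorem 3.5 is attained.

Here (3.3) holds for the ordinary convex subdifferentials. For this choice, $0$ is not even GPW-stationary, although all hypotheses of [1, Theorems 3.8 and 3.10] hold. The step that fails in those proofs is the application of Farkas' theorem to sublinear functions.

We next identify what one column does decide, and when the multipliers can be bounded independently of the choice.

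**Theorem 3.7.** Let $\mathcal F$ satisfy (H).

(i) Every choice consisting of polytopes has a Pareto multiplier if and only if there is no descent matrix with one column.

(ii) Let $k\in\mathcal I_c$ and $M\ge0$. Every choice has a multiplier with $\lambda_k=1$ and $\sum_{j\ne k}\lambda_j\le M$ if and only if

$$c_k^-(\bar z;d)+M\max\Big\{0,\ \max_{j\ne k}f_j^-(\bar z;d)\Big\}\ge0\qquad\text{for all } d. \tag{3.4}$$

**Proof.** Write $p_j=f_j^-(\bar z;\cdot)$, and let $L$ be a common Lipschitz constant.

(i) For a vector $d$, set

$$K_j(d)=\{\xi\mid\|\xi\|_\infty\le L,\ \langle\xi,d\rangle\le p_j(d)\}.$$

This polytope is nonempty because $p_j(d)\ge-L\|d\|_1$. Linear programming duality gives

$$\sigma_{K_j(d)}(x)=\min_{t\ge0}\{tp_j(d)+L\|x-td\|_1\}\ge p_j(x),$$

so the sets $K_j(d)$ form a choice. Any multiplier for it satisfies

$$\sum_j\lambda_jp_j(d)\ge0. \tag{3.5}$$

If $d$ is a descent matrix, (3.5) excludes a Pareto multiplier.

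Conversely, suppose polytopes $K_j$ form a choice with no Pareto multiplier. Since multipliers can be added, there is $k\le r$ such that no multiplier has $\lambda_k>0$. Then $K_k$ is disjoint from the negative of the convex cone generated by $\{0\}\cup\bigcup_{j\ne k}K_j$. This cone is closed. Strict separation gives $d$ with $\sigma_{K_k}(d)<0$ and $\sigma_{K_j}(d)\le0$ for $j\ne k$. Thus $d$ is a descent matrix.

(ii) Necessity follows from (3.5). For sufficiency, Lemma 2.2 lets us assume that the choice consists of compact convex sets $K_j$. By (3.4), the maximum of $\sigma_{K_k}$ and the functions $\sigma_{K_k}+M\sigma_{K_j}$, $j\ne k$, is nonnegative. Hence $0$ lies in the convex hull of $K_k$ and the sets $K_k+MK_j$. This gives the required multiplier. □

Part (i) yields a valid version of [1, Theorem 3.8]. Suppose $\bar z$ is Pareto optimal and the objectives are locally Lipschitz with concave directional derivatives. By [1, Proposition 3.7], all these derivatives are nonnegative on $\bigcap_k\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$, where $\mathcal T$ is the contingent cone. The generalized Guignard qualification places $\mathcal L(Q,\bar z)$ inside this set. Under that qualification and (H), $\bar z$ is therefore GPS-stationary for every choice of polytopes.

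Universal stationarity lies between the condition in (i) and the existence, for each $k$, of a constant $M$ in (3.4). Example 3.6 separates it from the first. The following example separates it from the second.

**Example 3.8.** On $\mathbb R^2$, let $u(z)=|z|-z_1$. Minimize $c=-u$ subject to $a\le0$, where $a(z)=u(z)^2/|z|$ and $a(0)=0$. Both functions belong to $\mathcal H$. Take $\bar z=0$.

The first nonzero column $v$ of a descent matrix would satisfy $a(v)\le0$, so it would be a positive multiple of $e_1$. Both $c$ and its gradient vanish there, which gives $c[V]=0$. Hence there is no descent matrix, and every choice has a Pareto multiplier.

On the unit circle, however, $c+Ma=-u(1-Mu)$, which is negative for small $u>0$. So no bound on the normalized multipliers works for all choices.

We turn to consequences of Theorem 3.5. Suppose that

$$f_j^-(\bar z;d)=\max_{u\in U_j}\langle u,d\rangle+\min_{w\in W_j}\langle w,d\rangle \tag{3.6}$$

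with $U_j,W_j$ nonempty, compact and convex. This holds when $f_j$ has the quasidifferential $[U_j,W_j]$. Each translate $U_j+w$ with $w\in W_j$ is an upper convexificator. A general upper convexificator need not contain any of these translates. Nevertheless, they suffice for testing.

**Theorem 3.9.** Suppose (3.6) holds for every member of $\mathcal F$. Then $\bar z$ is universally stationary for $\mathcal F$ if and only if, for all $w_1\in W_1,\dots,w_s\in W_s$, there is $\lambda\in\mathbb R^s_+$ with

$$\lambda_1,\dots,\lambda_r>0,\qquad0\in\sum_j\lambda_j(U_j+w_j).$$

In particular, this condition does not depend on the pairs used in (3.6).

**Proof.** Necessity is immediate. For sufficiency, suppose $\bar z$ is not universally stationary, and take a descent matrix $V$.

Support functions are directionally differentiable, and their directional derivatives are again support functions. So each operator $D_v$ acts term by term on $\sigma_{U_j}-\sigma_{-W_j}$ and on its successive derivatives. Choose $w_j\in W_j$ minimizing $V^\top w$ lexicographically. Lemma 2.1(ii) gives

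$$f_j[V]=\sigma_{U_j}[V]-\sigma_{-W_j}[V]=\sigma_{U_j}[V]+V^\top w_j=\sigma_{U_j+w_j}[V].$$

By Lemma 2.3, the sets $U_j+w_j$ have no Pareto multiplier. □

A locally Lipschitz map $\Phi$ is *lexicographically smooth* at $\bar w$ [16] if, for every matrix $V$, all the directional derivatives

$$\Phi_0=\Phi'(\bar w;\cdot),\qquad\Phi_i=\Phi_{i-1}'(v_i;\cdot)$$

exist. Continuously differentiable maps, maps with convex components, and their compositions have this property. Let $\Phi[V]$ be the matrix with columns $\Phi_{i-1}(v_i)$.

The chain rule of [11, 16] extends to an arbitrary outer function $f$ that is Lipschitz near $\Phi(\bar w)$:

$$(f\circ\Phi)[V]=f\big[\Phi[V]\big]. \tag{3.7}$$

Here the left side is computed at $\bar w$ and the right side at $\Phi(\bar w)$. To see this, note that $\Phi(\bar w+td)=\Phi(\bar w)+t\Phi_0(d)+o(t)$. Since $f$ is Lipschitz,

$$(f\circ\Phi)^-(\bar w;d)=f^-(\Phi(\bar w);\Phi_0(d)).$$

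The same argument with upper limits shows, for $p\in\mathcal H$, that

$$D_{v_i}(p\circ\Phi_{i-1})=\big(D_{\Phi_{i-1}(v_i)}p\big)\circ\Phi_i.$$

Induction on $i$ proves (3.7).

A nonsmooth substitution does not preserve the convexity of majorants. It does preserve universal stationarity.

**Theorem 3.10.** Let the data of (1.1) be Lipschitz near $\bar z$. Let $\Phi:\mathbb R^{n'}\to\mathbb R^n$ be lexicographically smooth at $\bar w$, with $\Phi(\bar w)=\bar z$. If $\bar z$ is universally stationary for $\mathcal F$, then $\bar w$ is universally stationary for $(f_1\circ\Phi,\dots,f_s\circ\Phi)$. The converse holds if $\Phi$ has a local inverse that is lexicographically smooth at $\bar z$.

**Proof.** Both lists satisfy (H). By (3.7), a descent matrix $V$ for the composed list gives the descent matrix $\Phi[V]$ for $\mathcal F$. Apply Theorem 3.5. For the converse, apply the same argument to the inverse. □

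Finally, all branches can be handled at once through a reformulation. Let $\varphi(x,y)$ be either $\min\{x,y\}$ or the Fischer–Burmeister function $\sqrt{x^2+y^2}-x-y$ [6].

**Theorem 3.11.** Let $\mathcal F(\beta,\beta)$ satisfy (H), and let $A$ and $B$ be lexicographically smooth at $\bar z$. The following are equivalent.

(i) The point $\bar z$ is universally stationary for every branch $\mathcal F(J,\beta\setminus J)$.

(ii) The point $\bar z$ is universally stationary for the problem in which the constraints on $A$ and $B$ are replaced by the equations $\varphi(A_i(z),B_i(z))=0$.

**Proof.** Put $g_i=\varphi(A_i,B_i)$. The function $\varphi$ is convex or concave, so all its iterated directional derivatives exist. By (3.7), $(-g_i)[V]=-g_i[V]$. Thus the two inequalities for $\pm g_i$ in Definition 3.2 mean $g_i[V]=0$. Similarly, $(-A_i)[V]=-A_i[V]$ and $(-B_i)[V]=-B_i[V]$.

At $(0,y)$ with $y>0$, the function $\varphi$ is differentiable with gradient $(\pm1,0)$. At $(x,0)$ with $x>0$, its gradient is $(0,\pm1)$. Hence $g_i[V]=0$ is equivalent to $A_i[V]=0$ for $i\in\alpha$, and to $B_i[V]=0$ for $i\in\gamma$.

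Let $i\in\beta$, and let $W$ have rows $A_i[V]$ and $B_i[V]$. Then $g_i[V]=\varphi[W]$. If $W\ne0$, the equation $\varphi[W]=0$ requires the first nonzero column of $W$ to be $(x,0)$ with $x>0$, or $(0,y)$ with $y>0$. By the gradient formulas, the equation then holds exactly when the second row, respectively the first row, vanishes. Including the case $W=0$, we obtain

$$g_i[V]=0\iff A_i[V]\succeq0,\quad B_i[V]\succeq0,\quad\text{and one of them is } 0.$$

So the descent matrices of the reformulated problem are exactly the matrices that are descent matrices for at least one branch. Theorem 3.5 completes the proof. □

**Remark 3.12.** Our results on GPA-stationarity concern prescribed branches. Letting the branch depend on the choice gives a strictly weaker property, which we do not characterize.

For example, take $c=-|z_1-z_2|$, $A=z_1$ and $B=z_2$ at $\bar z=0$. One branch has the descent matrix $e_1$ and the other has $e_2$. However, a compact convex upper convexificator $K$ of $c$ satisfies $\sigma_K(d)+|d_1-d_2|\ge0$ for all $d$, so it contains a point $(t,-t)$. Also, the closed convex hull of an upper convexificator of a linear function contains its gradient. By Lemma 2.2, every choice therefore has a Pareto multiplier on one of the branches, selected by the sign of $t$.

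## 4 Conclusion

Under (H), stationarity for all upper convexificators is equivalent to the absence of a descent matrix with at most $n$ columns. This settles the question for GPS-stationarity, GPW-stationarity and each prescribed branch of GPA-stationarity. The usual linearizing cone tests only the first column, and this decides the question exactly for convexificators that are polytopes. Two cases remain open: data that violate (H), and GPA-stationarity when the branch may vary with the convexificators.
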